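# Ruler Schedules of D2D Rounds Are Optimal for Memoryless Multi-Stage Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-stage hybrid federated learning (MH-FL), the clusters of a fog network run a few rounds of device-to-device (D2D) consensus, and each parent relays the vector of one sampled child. No node below the server carries a vector from one global iteration to the next. The known route to linear convergence raises the number of D2D rounds steadily, spending on the order of $\log^2(1/\epsilon)$ rounds to reach error $\epsilon$. We ask how the rounds should be distributed over time when the server may process its observations in any way. We show that a schedule following the ruler sequence $1,2,1,4,1,2,1,8,\dots$ gives an accelerated linear rate with

$$(1+o(1))\,\frac{\log(1/\epsilon)\,\log_2\log(1/\epsilon)}{2\log(1/\lambda)}$$

D2D rounds, where $\lambda$ is the consensus contraction factor. We prove a matching lower bound, including the leading constant, for all adaptive randomized memoryless protocols on large networks. We then determine the best error attainable under *every* schedule, up to constant factors in the exponent, through a shortest-path formula. Finally, we show that the saving requires broadcasting two models per iteration: with one, $\Omega(\log^2(1/\epsilon))$ rounds are necessary.

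## I. Introduction

Federated learning trains a model on data that stays at the end devices. In fog networks, several layers of nodes separate these devices from the server, and uplink transmissions are expensive. Hosseinalipour et al. [1] proposed MH-FL for this setting. It replaces most uplink transmissions with D2D consensus inside clusters, so that each parent needs to hear from only one child.

### A. Tapering and Boosting of D2D Rounds

The main design variable of MH-FL is the number $\theta_k$ of D2D rounds in global iteration $k$. Two policies are developed in [1]. *Tapering* lets $\theta_k$ fall and, with a constant step size, leaves an optimality gap. *Boosting* converges linearly by keeping the consensus error below the norm of the global gradient. With non-i.i.d. data, the local gradients do not vanish at the optimum. Boosting therefore makes $\theta_k$ grow linearly, and its total cost is quadratic in $\log(1/\epsilon)$.

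MH-FL is also *memoryless*: every broadcast overwrites the local models. This is attractive in cross-device learning, where clients often cannot be relied on to keep state [2]. It leads to the question studied here:

*If only the server has memory, what accuracy can a given schedule $\theta_1,\dots,\theta_K$ deliver, and which schedule is cheapest?*

The cheapest schedule turns out to be far from monotone. Most iterations need few rounds, but every long stretch of progress must contain an iteration with proportionally many.

### B. Related Work

Semi-decentralized learning has been developed further in [3]–[5]. Chen, Wang, and Brinton [5] obtain linear convergence with a fixed number of D2D rounds by storing two tracking vectors at every device. Our results quantify what is lost without such state.

Consensus schedules have mostly been designed for a fixed update rule. NEAR-DGD$^+$ [6] increases the rounds linearly and uses $O(\log^2(1/\epsilon))$ in total. Ren, Michelusi, and Larsson [7] minimize an error bound for decentralized gradient descent and obtain a nearly constant schedule. Van Dessel and Glineur [8] optimize oracle accuracies against the guarantees of given first-order methods. We optimize over the update rule as well, which calls for information-theoretic lower bounds.

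The closest algorithmic ideas come from two areas. For linear systems, inexact Krylov methods use decreasing accuracy [9], nesting reduces their cost [10], and Kiełbasiński's binary cascade iterative refinement [11] arranges working precisions in a binary recursion. In stochastic optimization, gradient differences [12] have been nested [13] and arranged on binary trees [14]. Our algorithm combines a binary-tree estimator with Nesterov's method [15], and neither ingredient is new.

Our lower bound conditions a random matrix on adaptive queries, in the spirit of [16], [17]. Its last step is a weighted form of the path-length bound for binary trees, reminiscent of [18]. We know of no earlier optimality proof for a cascade of this type, and no earlier characterization of arbitrary schedules.

### C. Summary of Contributions

- We give a ruler schedule that attains an accelerated linear rate on any hierarchy and reduces the total D2D rounds to $O(\log(1/\epsilon)\log\log(1/\epsilon))$ (Theorem 1).
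- We prove a lower bound with the same leading constant (Theorem 2), and obtain the trade-off between global iterations and D2D rounds (Corollary 1).
- We characterize the best error under every schedule (Theorem 3).
- We show that the quadratic cost of boosting is unavoidable when one model is broadcast per iteration (Theorem 4).

## II. System Model and Problem Formulation

In this section, we describe the network (Sec. II-A), the learning task (Sec. II-B), and the protocols (Sec. II-C). Logarithms are natural unless a base is shown.

### A. Network Architecture and Aggregation

Following [1], the network is a tree with the server at its root and $N$ devices at its leaves. Device $n$ holds a fraction $p_n$ of the data. The children of a node form a cluster $C$, which operates in extensive (EUT) or limited (LUT) uplink transmission mode. An LUT cluster has a symmetric consensus matrix $V$, supported on its D2D graph, with

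$$V\mathbf 1=\mathbf 1,\qquad \big\|V-\mathbf 1\mathbf 1^\top/|C|\big\|\le\lambda,\qquad 0<\lambda<1 .$$

To aggregate vectors $u=(u_n)$, device $n$ starts from $p_nu_n$, and the layers act from the bottom up. The parent of an EUT cluster adds the vectors of its children. An LUT cluster applies $V^\theta$, after which its parent samples one child uniformly and multiplies that child's vector by $|C|$. All samples are independent.

We write $\mathrm{Agg}_\theta(u)$ for the resulting vector at the server, and set $\|u\|_p^2=\sum_np_n\|u_n\|^2$.

### B. Machine Learning Task

The goal is to minimize $F=\sum_np_nf_n$ over $\mathbb R^M$, starting from $0$. Let $w^*$ be the minimizer and $F^*=F(w^*)$.

**Assumption 1.** Each $f_n$ is convex and $\eta$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=\eta/\mu>1$.

Unlike [1], we impose convexity and smoothness on each device. We assume no bound on gradient diversity. Define

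$$u(w)=(\nabla f_n(w))_n,\qquad \Delta=F(0)-F^*+\|u(0)\|_p^2/\eta .$$

### C. Memoryless Protocols

**Definition 1.** In iteration $k$ of a *memoryless protocol*, the server chooses an integer $\theta_k\ge0$ and broadcasts finitely many points $w_i$ with coefficients $a_i$. It receives

$$\mathrm{Agg}_{\theta_k}\Big(\sum_ia_i\,u(w_i)\Big).$$

After $K$ iterations it outputs $\hat w$. All its choices may be arbitrary randomized functions of its past observations. The protocol is *$r$-point* if it broadcasts at most $r$ points per iteration.

The *error* of a protocol is the supremum of $\mathbb E[F(\hat w)-F^*]/\Delta$ over all dimensions and all losses satisfying Assumption 1. Let $R(\epsilon,K)$ be the least $R$ for which some protocol with at most $K$ iterations has error at most $\epsilon$ and always satisfies $\sum_k\theta_k\le R$.

MH-FL with gradient sharing uses one point per iteration.

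In a small network, the server could collect every local gradient by repeated sampling. Lower bounds must therefore concern networks that are large relative to $K$.

**Definition 2.** A *large network* has equal weights $p_n$ and one of the following forms.

- **(L1)** There is one LUT cluster of $N\ge5K^2$ devices, with $V=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/N$. Set $\gamma=1/2$.
- **(L2)** Below one EUT cluster there are $m\ge40c^2K^2$ LUT clusters of $c$ devices each. They share an arbitrary consensus matrix with $\|V-\mathbf 1\mathbf 1^\top/c\|=\lambda$. Set $\gamma=1/(2N)$.

On these networks, a vector common to all devices is aggregated exactly. The lower bounds thus cover parameter sharing as well.

## III. MH-FL with Ruler Schedules

We first bound the aggregation error (Sec. III-A). We then present the algorithm (Sec. III-B) and the main results (Sec. III-C).

### A. Error of a Multi-Stage Aggregation

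Let $c_n$ be the product of the cluster sizes on the path from the server to device $n$, and let $A=2\max_np_nc_n$. Since $\sum_n1/c_n=1$, we have $A\ge2$. Balanced trees with equal weights have $A=2$ at every depth.

**Lemma 1** (see Appendix A). *$\mathrm{Agg}_\theta(u)$ has mean $\sum_np_nu_n$ and mean squared error at most $A\lambda^{2\theta}\|u\|_p^2$.*

### B. Aggregating Gradient Differences

By Lemma 1, the error is proportional to the size of the aggregated vectors. It therefore pays to aggregate the change in the gradients since an earlier iteration.

Let $\ell_k$ be the largest power of two dividing $k$. Set

$$\beta=\frac1{2\eta},\qquad\alpha=\frac1{\sqrt{2\kappa}},\qquad\rho=1-\frac\alpha2,\qquad
\theta_k=\left\lceil\frac{\log\big(48\sqrt A\,\ell_k^3\,\rho^{-\ell_k}\big)}{\log(1/\lambda)}\right\rceil.\tag1$$

> **Algorithm 1: MH-FL with a ruler schedule**
>
> Set $x_1=z_1=g_0=0$, with the convention $u(y_0)=0$. For $k=1,\dots,K$:
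>
> 1. Set $y_k=(x_k+\alpha z_k)/(1+\alpha)$. Broadcast $y_k$ and, if $k>\ell_k$, also $y_{k-\ell_k}$.
> 2. Set $g_k=g_{k-\ell_k}+\mathrm{Agg}_{\theta_k}\big(u(y_k)-u(y_{k-\ell_k})\big)$.
> 3. Set $x_{k+1}=y_k-\beta g_k$ and $z_{k+1}=(1-\alpha)z_k+\alpha y_k-(\beta/\alpha)g_k$.
>
> Output $x_{K+1}$.

Every D2D and uplink message is still a single vector. The schedule requires no measurement of parameter divergence or gradient norms, and no knowledge of $K$.

### C. Theoretical Analysis

#### 1) Convergence of the ruler schedule

**Theorem 1** (see Appendix B). *On every network and for every $K$, Algorithm 1 has error at most $2\rho^K$, and*

$$\sum_{k\le K}\theta_k\le K+K\,\frac{\tfrac12(\log_2K+3)\log(1/\rho)+\log(384\sqrt A)}{\log(1/\lambda)}.\tag2$$

From now on, write

$$J=\tfrac12\log(1/\epsilon),\qquad K_0=\left\lceil\frac{\log(2/\epsilon)}{\log(1/\rho)}\right\rceil,\qquad\sigma=\frac{\kappa-1}{6(\kappa+1)} .$$

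Error $\epsilon$ is reached after $K_0=O(\sqrt\kappa J)$ iterations. For fixed $\lambda$ and $A$, this takes $O(\sqrt\kappa J+J\log J)$ D2D rounds.

#### 2) Optimality

**Theorem 2** (see Appendix C). *On a large network, for $\epsilon<1/900$,*

$$R(\epsilon,K)\ge\frac{J'}{\log(1/\lambda)}\log_2\frac{J'}{2\tau},\tag3$$

*where $J'=J-\log30$ and $\tau=\log(7/\sigma)+\frac12\log(1+K/\gamma)$. The bound already holds for quadratic losses in dimension $O(K+\log N)$.*

**Main takeaways.** The proof shows that, over any stretch of iterations, the residual cannot shrink by much more than $\lambda^{\theta}$, where $\theta$ is the largest number of rounds used *inside that stretch*. Accurate aggregations made earlier do not help, because the remaining error points in a direction that they did not probe. Each of the roughly $\log_2J$ scales of stretch length therefore costs $J/\log(1/\lambda)$ rounds. The ruler schedule pays this amount at each scale.

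**Remark 1.** In sufficiently high dimension, (3) still holds if the server receives a fixed number of bits of arbitrary advice about the losses. It thus covers schedules chosen with full knowledge of the data, including those driven by divergence estimates as in [1].

A better consensus scheme, such as Chebyshev acceleration or aggregation along a spanning tree, does not remove the logarithmic factor on large sparse clusters.

**Proposition 1** (see Appendix C). *Consider one equally weighted cluster of maximum degree $D\ge1$, with $N\ge5K^2(D+1)^{2R}$. Suppose the uniformly sampled device returns a linear combination of the vectors within $\theta_k$ hops. Its weights sum to one and may depend on the graph, the sampled device, and the server's past observations. If error $\epsilon<1/900$ is attained with $R$ rounds, then $R$ is at least the right side of (3) with $\gamma=1/2$ and $\lambda=(D+1)^{-1/2}$.*

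#### 3) Trade-off between global iterations and D2D rounds

**Corollary 1** (see Appendix D). *Fix $\kappa$ and $\lambda$. Consider (L1), or (L2) with $N\le K^{O(1)}$. As $\epsilon\to0$:*

1. *If $K\ge K_0$ and $\log K=J^{o(1)}$, then*
$$R(\epsilon,K)=(1+o(1))\frac{J\log_2J}{\log(1/\lambda)}.$$
2. *If $J^2\le K\le e^J$, then*
$$R(\epsilon,K)=\frac{J\log_2(J/\log K)}{\log(1/\lambda)}+O(J).$$

*Moreover, with a budget of $\bar\theta K$ rounds for fixed $\bar\theta>0$, the smallest error as $K\to\infty$ is*

$$\exp\Big(-(2+o(1))\,\bar\theta\log(1/\lambda)\,K/\log_2K\Big).$$

No schedule with a bounded average can therefore sustain linear convergence on these networks. Extra global iterations are also a poor substitute for D2D rounds: halving the rounds requires $K=\exp(\Theta(\sqrt J))$.

#### 4) Arbitrary schedules

For a fixed schedule and $0\le s<t\le K+1$, let $W(s,t)=\sum_{s<k<t}\lambda^{-2\theta_k}$. Define the *capacity* of the schedule by

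$$\Psi=\min_{0=t_0<t_1<\dots<t_m=K+1}\ \sum_{i=1}^m\log\big(2+W(t_{i-1},t_i)\big),\tag4$$

where the minimum is also over $m$. This is a shortest-path problem on $K+2$ vertices.

**Theorem 3** (see Appendix E). *For every schedule and network, some two-point protocol following that schedule has error at most*

$$6\kappa\exp\Big(-\frac{\Psi}{4\kappa\log(16\kappa\sqrt A)}\Big).$$

*On (L1), every memoryless protocol following that schedule has error at least*

$$\tfrac1{900}\exp\big(-2\log_2(14/\sigma)\,\Psi\big).$$

For fixed $\kappa$, the best error is thus $\exp(-\Theta(\Psi))$ as $\Psi\to\infty$. Linear convergence is possible exactly when $\Psi=\Omega(K)$. Since (4) is unchanged by reversing time, a tapered schedule has the same capacity as its boosted mirror image.

#### 5) One broadcast model versus two

**Theorem 4** (see Appendix F). *Fix $\kappa$. On (L1), for sufficiently small $\epsilon$ and $K\le\epsilon^{-1/10}$, every one-point protocol with error at most $\epsilon$ needs a budget of at least*

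$$\frac{J^2}{9\log(7/\sigma)\log(1/\lambda)}$$

*D2D rounds.*

The cost of boosting is therefore of optimal order for one-point protocols. Two points reduce it to order $J\log J$, and further points do not improve even the leading constant. With device memory, standard gradient tracking needs only $O(J)$ rounds on the same networks (Remark 2 in Appendix E).

## IV. Comparison of Schedules

The following table is analytical. It applies Theorem 3 and Corollary 1 to (L1), with $\kappa$ and $\lambda$ fixed.

| Schedule | Total D2D rounds | Best error after $K$ iterations |
|---|---|---|
| Constant, $\theta_k=\theta\ge1$ | $\Theta(K)$ | $K^{-\Theta(1)}$ |
| Best with bounded average | $\Theta(K)$ | $\exp(-\Theta(K/\log K))$ |
| Ruler, $\theta_k=\ell_k$ | $\Theta(K\log K)$ | $\exp(-\Theta(K))$ |
| Boosting, $\theta_k=k$ | $\Theta(K^2)$ | $\exp(-\Theta(K))$ |
| Tapering, $\theta_k=K+1-k$ | $\Theta(K^2)$ | $\exp(-\Theta(K))$ |

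In the first row, $\log(K+2)\le\Psi\le\log(2+K\lambda^{-2\theta})$. In the last three rows, any $n$ consecutive iterations include one with at least $n/2$ rounds, so $\Psi=\Omega(K)$. Every schedule has $\Psi\le(K+1)\log2$.

## V. Conclusion and Future Work

We determined the number of D2D rounds needed by memoryless MH-FL, including the leading constant, and characterized the accuracy available under every schedule. Removing device memory costs a factor of order $\log\log(1/\epsilon)$ when two models are broadcast, and of order $\log(1/\epsilon)$ when one is.

Several questions remain. The sharp asymptotics hold for fixed $\kappa$, and at moderate accuracy the term $\sqrt\kappa J$ can dominate. The two exponents in Theorem 3 differ by a factor depending on $\kappa$. Our lower bounds also do not cover devices that take several dependent local steps or encode their messages nonlinearly.

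## Appendix A: Proof of Lemma 1

Let $X_a$ be the vector formed at node $a$. Let $X$ be the matrix whose rows are the independent vectors $X_1,\dots,X_c$ of its children. Given $X$, in LUT mode, $X_a$ has mean $\sum_iX_i$, and

$$\mathbb E[\|X_a\|^2\mid X]=c\|V^\theta X\|_F^2\le c\sum_i\|X_i\|^2,$$

$$\operatorname{Var}(X_a\mid X)=c\|(V^\theta-\mathbf 1\mathbf 1^\top/c)X\|_F^2\le c\lambda^{2\theta}\sum_i\|X_i\|^2 .$$

Here $\operatorname{Var}$ denotes mean squared deviation from the mean. The same statements hold in EUT mode, and the conditional variance is zero if $c=1$. Unbiasedness follows by induction.

Let $c_{a,n}$ be the product of the cluster sizes between $a$ and a device $n$ below it. Iterating the first bound gives

$$c\sum_i\mathbb E\|X_i\|^2\le\sum_nc_{a,n}p_n^2\|u_n\|^2.$$

By the law of total variance, the variance at the server is at most $\lambda^{2\theta}\sum_np_n^2\|u_n\|^2\sum_ac_{a,n}$, where $a$ ranges over the ancestors of $n$ with at least two children. Along these ancestors, $c_{a,n}$ at least doubles at each step. Hence $\sum_ac_{a,n}\le2c_n$. ∎

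## Appendix B: Proof of Theorem 1

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and let $\xi_t$ be the aggregation error in iteration $t$. We use only the following consequence of Lemma 1 and (1): given the past, $\xi_t$ has mean zero and second moment at most

$$\delta_t^2\,\|u(y_t)-u(y_{t-\ell_t})\|_p^2,\qquad\delta_t=\rho^{\ell_t}/(48\ell_t^3).\tag5$$

Subtracting $\ell_k$ clears the lowest nonzero binary digit of $k$. Therefore

$$e_k:=g_k-\nabla F(y_k)=\sum_{t:\ t\le k<t+\ell_t}\xi_t.\tag6$$

### PART I: One Iteration

Translate coordinates and values so that $w^*=0$ and $F^*=0$. Let $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$, and define

$$\Phi_k=F(x_k)+\tfrac\mu2\|z_k\|^2,\qquad Q_k=\tfrac\alpha2\Phi_k+\tfrac14D_F(x_k,y_k)+\tfrac\beta4\|g_k\|^2 .$$

Drop the index $k$ and put $\bar z=(1-\alpha)z+\alpha y$. Then $\alpha\bar z=(1-\alpha)(y-x)+\alpha y$. Since $\alpha^2=\mu\beta$, smoothness, convexity of $\|\cdot\|^2$, and strong convexity give, respectively,

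$$F(x_{k+1})\le F(y)-\tfrac{3\beta}4\|g\|^2+\beta\langle e,g\rangle,$$

$$\tfrac\mu2\|z_{k+1}\|^2\le\tfrac{(1-\alpha)\mu}2\|z\|^2+\tfrac{\alpha\mu}2\|y\|^2-\alpha\langle g,\bar z\rangle+\tfrac\beta2\|g\|^2,$$

$$F(y)-\alpha\langle\nabla F(y),\bar z\rangle\le(1-\alpha)\big(F(x)-D_F(x,y)\big)-\tfrac{\alpha\mu}2\|y\|^2 .$$

Add these, and use $1-\alpha\ge1/4$ and $\alpha z_{k+1}=\alpha\bar z-\beta g$. The result is

$$\Phi_{k+1}\le\rho\Phi_k-Q_k-\alpha\langle e_k,z_{k+1}\rangle.\tag7$$

Next, $\alpha(z_{k+1}-z_k)=\alpha^2(y_k-z_k)-\beta g_k$ and $\|y_k-z_k\|^2\le\|x_k-z_k\|^2\le4\Phi_k/\mu$. Consequently,

$$\alpha^2\|z_{k+1}-z_k\|^2\le12\beta Q_k,\qquad\alpha^2\|z_k\|^2\le4\beta Q_k/\alpha.\tag8$$

Convexity and smoothness of the $f_n$ give $\|u(x)-u(y)\|_p^2\le2\eta D_F(x,y)$ [15, Thm. 2.1.5]. Also, $\|u(x_{k+1})-u(y_k)\|_p\le\|g_k\|/2$. Hence

$$\sqrt\beta\,\|u(y_{k+1})-u(y_k)\|_p\le2\sqrt{Q_{k+1}}+\sqrt{Q_k}.\tag9$$

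This also holds for $k=0$ if we set $Q_0=\beta\|u(y_1)\|_p^2$.

### PART II: Accumulated Errors

Let $q_k=(\rho^{-k}\mathbb EQ_k)^{1/2}$. Multiplying (7) by $\rho^{-k}$, summing, and using (6),

$$\rho^{-K}\mathbb E\Phi_{K+1}+\sum_{k=1}^Kq_k^2\le\Phi_1+\sum_{t=1}^K\ \sum_{\substack{t\le k<t+\ell_t\\k\le K}}\rho^{-k}\big|\mathbb E\langle\xi_t,\alpha z_{k+1}\rangle\big|.\tag{10}$$

Fix a pair $(t,k)$ in this sum and write $\ell=\ell_t$. Let $Z_t^2$ be the sum of $q_i^2$ over $t-\ell\le i<t+\ell$ with $i\le K$. By (5), (9), and Cauchy–Schwarz,

$$\rho^{-k/2}\|\xi_t\|_{L^2}\le3\delta_t\rho^{-\ell}\sqrt{2\ell/\beta}\;Z_t .$$

If $\alpha\ell\le1$, then $\rho^{\ell}\ge1/2$. Since $\mathbb E\langle\xi_t,z_t\rangle=0$, we may replace $z_{k+1}$ by $z_{k+1}-z_t$ in (10), and (8) gives

$$\rho^{-k/2}\|\alpha(z_{k+1}-z_t)\|_{L^2}\le\sqrt{24\beta\ell}\;Z_t .$$

If $\alpha\ell>1$, then (8) gives directly

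$$\rho^{-k/2}\|\alpha z_{k+1}\|_{L^2}\le(2\sqrt\ell+\sqrt{12})\sqrt\beta\,q_k\le\sqrt{32\beta\ell}\;Z_t .$$

In both cases, the summand in (10) is at most $24\ell\delta_t\rho^{-\ell}Z_t^2=Z_t^2/(2\ell^2)$. The sum over $k$ is thus at most $Z_t^2/(2\ell)$.

For fixed $\ell$, the intervals $[t-\ell,t+\ell)$ with $\ell_t=\ell$ are disjoint. Summing over $\ell=1,2,4,\dots$ bounds the double sum by $\sum_{i=0}^Kq_i^2$. Therefore

$$\rho^{-K}\mathbb E\Phi_{K+1}\le\Phi_1+Q_0\le2\Delta .$$

### PART III: Counting the Rounds

At most $K/2^{j+1}+1/2$ indices $k\le K$ have $\ell_k=2^j$. Hence $\sum_k\ell_k\le\frac K2(\log_2K+3)$. Also, $\sum_k\log_2\ell_k=\sum_{j\ge1}\lfloor K/2^j\rfloor\le K$. Substituting in (1) gives (2). ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

We use the following fact [19, Thm. II.13]. Let an $m\times n$ matrix, $m\ge n$, have independent standard normal entries. Then each of the events $s_{\max}>\sqrt m+\sqrt n+x$ and $s_{\min}<\sqrt m-\sqrt n-x$, for its extreme singular values, has probability at most $e^{-x^2/2}$.

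### PART I: Random Losses

Rescaling the losses does not change the relative error, so take $\mu=1-6\sigma$ and $\eta=1+6\sigma$. Let $d=M+1$ and $\tilde w=(w,1)$, and let $E:\mathbb R^d\to\mathbb R^M$ delete the last coordinate.

Let $G_0,\dots,G_q$ be independent standard Gaussian vectors in the space of symmetric $d\times d$ matrices with the Frobenius inner product. Each has the law of $(X+X^\top)/2$, where $X$ has independent standard normal entries. For $\varphi\in\mathbb R^q$, write $G(\varphi)=\sum_{j=1}^q\varphi_jG_j$.

Assign to device $n$ a vector $\varphi_n\in\mathbb R^q$, with $\|\varphi_n\|\le1$ and $\sum_np_n\varphi_n=0$. Its loss is

$$f_n(w)=\tfrac12\|w\|^2+\frac{\sigma}{2\sqrt d}\,\tilde w^\top\big(G_0+G(\varphi_n)\big)\tilde w.\tag{11}$$

Then $\nabla F(w)=H\tilde w$, where $H=E(I+P)$ and $P=\sigma G_0/\sqrt d$.

In the networks under consideration, aggregation $k$ returns $\sum_n\omega_{k,n}u_n$ with weights summing to one. Put $\psi_k=\sum_n\omega_{k,n}\varphi_n$, and let $v_k=\sum_ia_i\tilde w_i$ represent the broadcast. The response is a known function of

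$$\big(G_0+G(\psi_k)\big)v_k.\tag{12}$$

We condition on the server's random seed and on all sampled nodes, which are independent of the $G_j$. Then $v_k$ and $\psi_k$ are determined by the earlier vectors (12).

Set $v_{K+1}=(\hat w,1)$. With $e_d$ the last basis vector, define for $0\le t\le K+1$

$$S_t=\operatorname{span}(e_d,v_1,\dots,v_t),\qquad r_t=\min\{\|Hx\|:x\in S_t,\ \|x\|=1\}.$$

**Lemma 2 (window inequality).** *Let $d\ge100(K+2)$. Outside an event of probability at most $(N+1)e^{-d/2}+(K+2)e^{-d/100}$, the following hold.*

*(i) Assumption 1 is satisfied, $\|P\|\le3\sigma$, $r_0\ge\sigma/2$, $\|\nabla F(\hat w)\|\ge r_{K+1}$, and*

$$\frac{F(\hat w)-F^*}{\Delta}\ge\frac1{540}\Big(\frac{r_{K+1}}{r_0}\Big)^2.$$

*(ii) Suppose that numbers $\delta_k\ge0$ satisfy*

$$\Big\|\sum_kc_k\psi_k\Big\|^2\ge\sum_kc_k^2\delta_k^2\qquad\text{for all }c\in\mathbb R^K.\tag{13}$$

*Then, for all $0\le s<t\le K+1$ for which the sum below is finite,*

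$$r_s\le\frac7\sigma\Big(1+\sum_{s<k<t}\delta_k^{-2}\Big)^{1/2}r_t.\tag{14}$$

### PART II: Proof of the Window Inequality

With failure probability at most $(N+1)e^{-d/2}$, the matrices $G_0$ and $G(\varphi_n)$ all have norm at most $3\sqrt d$. Assumption 1 then holds, $\|P\|\le3\sigma\le1/2$, and $\|H\|\le3/2$.

Fix $t$ and condition on (12) for $k<t$. This determines $S=S_t$, whose dimension $\nu$ is at most $K+2$. After adaptive linear measurements, a standard Gaussian vector is conditionally a known vector plus a standard Gaussian on the common kernel of the measurements. This follows by induction from the independence of orthogonal Gaussian components.

Choose an orthonormal basis $b_1,\dots,b_{d-\nu}$ of $S^\perp$, let $\Pi_S$ be the projection onto $S$, and put

$$y_{i,j}=\sqrt2\,\Pi_SG_jb_i,\qquad Y_i=(y_{i,0},\dots,y_{i,q})\in S^{q+1}.$$

The $Y_i$, together with the diagonal blocks on $S$ and $S^\perp$, are isometric coordinates for $(G_0,\dots,G_q)$. Since $v_k\in S$, measurement $k$ splits into a measurement of the blocks on $S$ and, for each $i$, the number $\langle Y_i,(v_k,\psi_k\otimes v_k)\rangle$.

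The $Y_i$ are therefore conditionally independent Gaussians. Their common covariance is the projection orthogonal to the vectors $(v_k,\psi_k\otimes v_k)$, $k<t$. The covariance $\Sigma$ of each $y_{i,0}$ thus satisfies, for $x\in S$,

$$x^\top\Sigma x=\min_c\Big\{\Big\|x-\sum_{k<t}c_kv_k\Big\|^2+\Big\|\sum_{k<t}c_k\,\psi_k\otimes v_k\Big\|^2\Big\}.\tag{15}$$

Let $Y$ have rows $y_{i,0}^\top$, written in an orthonormal basis of $S$. Conditionally, $Y$ has the law of $\bar Y+\Xi\Sigma^{1/2}$, where $\bar Y$ is fixed and $\Xi$ has independent standard normal entries.

Multiply on the left by a matrix with $d-2\nu$ orthonormal rows that annihilates $\bar Y$. This turns $\Xi$ into a standard Gaussian $(d-2\nu)\times\nu$ matrix. With failure probability at most $e^{-d/100}$, its least singular value is at least

$$\sqrt{d-2\nu}-\sqrt\nu-0.18\sqrt d\ge\sqrt{d/2}.$$

Since $e_d\in S$, every $b_i$ has last coordinate zero. So, simultaneously for all $x\in S$,

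$$\|Hx\|\ge\|\Pi_{S^\perp}Px\|=\frac{\sigma\|Yx\|}{\sqrt{2d}}\ge\frac\sigma2\sqrt{x^\top\Sigma x}.\tag{16}$$

Take a union bound over $t$. The rest of the argument is deterministic.

For (i), the case $t=0$ has $\Sigma=I$, so $r_0\ge\sigma/2$. The Hessian of $F$ lies between $I/2$ and $3I/2$, and therefore $\Delta\le9\sigma^2+36\sigma^2\le180r_0^2$. Since $\|v_{K+1}\|\ge1$, we have $\|\nabla F(\hat w)\|\ge r_{K+1}$ and $F(\hat w)-F^*\ge r_{K+1}^2/3$.

For (ii), write $\Omega=1+\sum_{s<k<t}\delta_k^{-2}$. Applying (13) to each coordinate of the $v_k$ bounds the last term of (15) from below by $\sum_kc_k^2\delta_k^2\|v_k\|^2$. For every $c$,

$$\operatorname{dist}(x,S_s)\le\Big\|x-\sum_{k<t}c_kv_k\Big\|+\sum_{s<k<t}|c_k|\,\|v_k\| .$$

Cauchy–Schwarz now gives $\operatorname{dist}(x,S_s)\le\sqrt{\Omega\,x^\top\Sigma x}$.

Take a unit vector $x\in S_t$ attaining $r_t$, and let $x'$ be its projection onto $S_s$. By (16), $h:=\|x-x'\|\le2\sqrt\Omega\,r_t/\sigma$. Moreover,

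$$r_s(1-h)\le\|Hx'\|\le r_t+\tfrac32h .$$

Since $r_s\le3/2$, we obtain $r_s\le r_t+3h\le7\sqrt\Omega\,r_t/\sigma$. ∎

### PART III: Verifying (13) on the Networks

We show that (13) holds with $\delta_k^2=\gamma\lambda^{2\theta_k}$ on an event of probability at least $0.9$. This event depends only on the sampled nodes.

*Network (L1).* Take $\varphi_n=e_n-\mathbf 1/N\in\mathbb R^N$. If device $n_k$ is sampled, then $\psi_k=\lambda^{\theta_k}\varphi_{n_k}$. The $n_k$ are distinct with probability at least $1-K^2/(2N)\ge0.9$. In that case, the Gram matrix of the $\varphi_{n_k}$ is $I-\mathbf 1\mathbf 1^\top/N\succeq I/2$.

*Network (L2).* Choose an eigenvector $\chi\perp\mathbf 1$ of $V$ with eigenvalue $\pm\lambda$ and $\max_i|\chi_i|=1$. Give device $i$ of cluster $j$ the vector $\chi_ie_j\in\mathbb R^m$. Then $\psi_k=(\pm\lambda)^{\theta_k}\bar\psi_k$, where coordinate $j$ of $\bar\psi_k$ is the sampled entry of $\chi$ in cluster $j$, divided by $m$.

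The Gram matrix of the $\bar\psi_k$ has mean $\|\chi\|^2I/(mc)\succeq I/N$, and each entry has variance at most $m^{-3}$. By Markov's inequality, its Frobenius distance from its mean exceeds $1/(2N)$ with probability at most $4c^2K^2/m\le0.1$.

*Proposition 1.* Take $\varphi_n$ as in (L1), so that $\psi_k=\omega_k-\mathbf 1/N$. With probability at least $0.9$, the sampled devices are more than $2R$ hops apart. The $\omega_k$ then have disjoint supports, of sizes $s_k\le(D+1)^{\theta_k}$ with $\sum_ks_k\le N/2$. By Cauchy–Schwarz,

$$\Big\|\sum_kc_k\psi_k\Big\|^2=\sum_kc_k^2\|\omega_k\|^2-\frac{(\sum_kc_k)^2}N\ge\sum_k\frac{c_k^2}{2s_k}.$$

### PART IV: Summing over Scales

Choose $d=O(K+\log N)$ large enough that Lemma 2 fails with probability at most $0.1$. Its conclusions and (13) then hold together with probability at least $0.8$. If the protocol has error at most $\epsilon$, some outcome in this event has $(r_{K+1}/r_0)^2\le900\epsilon$. Fix that outcome.

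Put $a_t=\log(r_0/r_t)$ and $h_k=\theta_k\log(1/\lambda)$. The $a_t$ are nondecreasing and $a_{K+1}\ge J'$. By (14),

$$a_t-a_s\le\tau+\max_{s<k<t}h_k,\tag{17}$$

where an empty maximum is zero.

Define $\phi(x)=0$ for $0\le x\le\tau$, and $\phi(x)=x\log_2(x/(2\tau))+\tau$ for $x\ge\tau$. This function is convex and nondecreasing, and

$$(x-\tau)_++2\phi(x/2)\ge\phi(x).\tag{18}$$

Indeed, equality holds for $x\le\tau$ and for $x\ge2\tau$. On $[\tau,2\tau]$, convexity gives $\phi(x)\le x-\tau$.

We claim that $\sum_{s<k<t}h_k\ge\phi(a_t-a_s)$, and argue by induction on $t-s$. For $t=s+1$, both sides vanish by (17). Otherwise, split at an index $k$ maximizing $h_k$, and put $x=a_t-a_s$. By (17) and the induction hypothesis, the sum is at least

$$(x-\tau)_++\phi(a_k-a_s)+\phi(a_t-a_k).$$

By convexity and (18), this is at least $\phi(x)$.

Taking $s=0$ and $t=K+1$ gives $R\log(1/\lambda)\ge\phi(J')\ge J'\log_2(J'/(2\tau))$. This proves Theorem 2 and Proposition 1.

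For Remark 1, each fixed advice string defines a protocol. For large $d$, Lemma 2 holds for all these protocols at once by a union bound. The event in Part III is common to all of them, so the same argument applies. ∎

## Appendix D: Proof of Corollary 1

On the stated networks, $A=2$ and $\tau=O(\log K)$. Both lower bounds follow from (3).

For the first upper bound, run Algorithm 1 for $K_0$ iterations. In (2), use $\frac12K_0\log(1/\rho)=J+O(1)$ and $K_0=\Theta(J)$.

For the second, let $B=\lfloor K/K_0\rfloor$, which is at least $K^{1/3}$ for large $J$. The average of $B$ zero-round aggregations of $u$ has variance at most $A\|u\|_p^2/B$. This meets (5) whenever $\ell_t\le c_0\log K$, for a sufficiently small constant $c_0>0$. Carry out those steps by averaging, and the others as in Algorithm 1. At most $K$ iterations are used.

Only $\log_2(J/\log K)+O(1)$ values of $\ell_t$ now require D2D rounds. By the count in Appendix B, Part III, each value $\ell$ contributes at most $(K_0+\ell)/2$ to $\sum_t\ell_t$. Substituting in (1) gives the second upper bound.

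Finally, solving $J\log_2J=(1+o(1))\bar\theta K\log(1/\lambda)$ gives $J=(1+o(1))\bar\theta\log(1/\lambda)K/\log_2K$. For $J$ of this order, $K\ge K_0$ eventually and $\log K=J^{o(1)}$. The first statement therefore applies and yields the last one. ∎

## Appendix E: Proof of Theorem 3

### PART I: Lower Bound

Work on the event of probability at least $0.8$ from Appendix C. By (14) with $\gamma=1/2$,

$$(r_s/r_t)^2\le\frac{98}{\sigma^2}\big(2+W(s,t)\big)\le\big(2+W(s,t)\big)^{2\log_2(14/\sigma)} .$$

Multiply along a minimizing chain in (4), and apply Lemma 2(i).

### PART II: Grouping the Iterations

Let $a_t$ be the minimum in (4) for chains ending at $t$, with $a_0=0$. Then $a_t\le a_s+\log(2+W(s,t))$ for $s<t$.

Set $L=4\log(16\kappa\sqrt A)$ and $m=\lfloor\Psi/L\rfloor$. For $0\le i\le m$, let $t_i$ be the first index with $a_{t_i}\ge iL$. Since $a_{t+1}\le a_t+\log2$, we have $a_{t_i}<iL+1$, and the $t_i$ increase strictly.

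Block $i$ consists of the iterations $k\le K$ with $t_{i-1}<k\le t_i$. Its weight $W_i$ is the sum of $\lambda^{-2\theta_k}$ over the block. Any $\ell$ consecutive blocks have total weight at least $e^{\ell L-1}-2$, which is at least $\ell e^{\ell L/2}$ because $L\ge4$. Hence

$$\text{among any $\ell$ consecutive blocks, the largest weight is at least } e^{\ell L/2}.\tag{19}$$

The server repeats one query $u$ throughout block $i$ and averages the responses with weights $\lambda^{-2\theta_k}/W_i$. By Lemma 1, the average has mean squared error at most $A\|u\|_p^2/W_i$.

### PART III: The Protocol and Its Convergence

Let $\pi(i)$ be the last block before $i$ with strictly larger weight, or $0$ if there is none. Set $y_1=g_0=0$ and $u(y_0)=0$. In block $i$, the server queries $u(y_i)-u(y_{\pi(i)})$ and adds the averaged response to $g_{\pi(i)}$ to obtain $g_i$. It then sets $y_{i+1}=y_i-g_i/\eta$. The output is $y_{m+1}$.

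Put $b=\|w^*\|+\|u(0)\|_p/\eta$ and $\varrho=1-1/(2\kappa)$. We prove by induction that

$$\|y_j-w^*\|_{L^2}\le b\varrho^{\,j-1}.\tag{20}$$

This holds for $j=1$. Suppose it holds up to $j$. The error of $g_j$ is the sum of the errors of the blocks $i=j,\pi(j),\pi(\pi(j)),\dots$.

For such an $i$, put $\ell=j-\pi(i)$. Block $i$ has the largest weight among blocks $\pi(i)+1,\dots,j$, so $W_i\ge e^{\ell L/2}$ by (19). Its query has root mean square $p$-norm at most $2\eta b\varrho^{\pi(i)-1}$, including when $\pi(i)=0$. Since $\varrho\ge1/2$, its error has $L^2$ norm at most

$$2\eta b\sqrt A\,\varrho^{\,j-1}(8\kappa\sqrt A)^{-\ell}.$$

The values of $\ell$ are distinct positive integers. Summing over them gives

$$\|g_j-\nabla F(y_j)\|_{L^2}\le\frac{\eta b\varrho^{\,j-1}}{2\kappa}.\tag{21}$$

An exact gradient step contracts the distance to $w^*$ by the factor $1-1/\kappa$. Together with (21), this proves (20) for $j+1$.

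Finally, $\eta b^2\le4\kappa\Delta$, so

$$\mathbb E[F(y_{m+1})-F^*]\le2\kappa e^{-m/\kappa}\Delta\le6\kappa e^{-\Psi/(\kappa L)}\Delta .\qquad∎$$

**Remark 2.** For comparison, we check the standard tracking construction on (L1) and (L2). The devices store

$$s_j=V^\theta\big(s_{j-1}+u(y_j)-u(y_{j-1})\big),\qquad s_0=0,$$

where $V$ acts within each cluster. The server takes the same gradient steps with $g_j=\mathrm{Agg}_0(s_j)$.

The cluster averages of $s_j$ equal those of $u(y_j)$. Let $d_j$ be the root mean square deviation of $s_j$ from these averages, which bounds the $L^2$ error of $g_j$. Under (20), $d_j\le\lambda^\theta(d_{j-1}+4\eta b\varrho^{\,j-1})$. If $\lambda^\theta\le1/(10\kappa)$, induction gives $d_j\le\eta b\varrho^{\,j-1}/(2\kappa)$, and hence (20) for all $j$. For fixed $\kappa$ and $\lambda$, $O(J)$ rounds therefore suffice with memory, regardless of $N$.

## Appendix F: Proof of Theorem 4

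The proof hides a small copy of the quadratic problem under large differences between the local gradients.

### PART I: The Losses

Keep $\mu$ and $\eta$ from Appendix C, and take $d=500(K+3)$. Let $\bar F$ be the loss (11) with $\varphi_n=0$. Put $b=\nabla\bar F(0)$ and $T=\nabla^2\bar F-\mu I$. On the event $\|P\|\le3\sigma$, we have $\|b\|\le3\sigma$ and $3\sigma I\preceq T\preceq9\sigma I$. Define

$$h(w)=\langle b,w\rangle+\operatorname{Hub}\big(\|T^{1/2}w\|\big),\qquad
\operatorname{Hub}(x)=\begin{cases}x^2/2,&x\le3,\\3x-9/2,&x>3.\end{cases}$$

The function $h$ is convex and $9\sigma$-smooth, with

$$\nabla h(w)=b+Tw\,\min\big\{1,\,3/|w^\top Tw|^{1/2}\big\},\qquad\|\nabla h(w)\|\le5 .$$

In particular, $\nabla h(w)$ can be computed from $w$, $\nabla\bar F(w)$, and $b$. We use the same formula to define the runs below when $\|P\|>3\sigma$.

Let $\zeta=\epsilon^{1/4}$. Let $\omega_1,\dots,\omega_N$ be independent $\mathcal N(0,I/M)$ vectors with average $\bar\omega$, and set

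$$f_n(w)=\tfrac\mu2\|w\|^2+\zeta^2h(w/\zeta)+\langle\omega_n-\bar\omega,w\rangle .$$

These losses satisfy Assumption 1 when $\|P\|\le3\sigma$. On the ball of radius $2$, the function $\frac\mu2\|\cdot\|^2+h$ equals $\bar F$ up to a constant. The minimizer of $\bar F$ has norm at most $1$, so the two functions have the same minimizer. Strong convexity and $\nabla^2\bar F\preceq\frac32I$ then give

$$F(\hat w)-F^*\ge\tfrac{2\mu}9\,\zeta^2\,\|\nabla\bar F(\hat w/\zeta)\|^2.\tag{22}$$

Also, $\Delta\le2+\frac1N\sum_n\|\omega_n-\bar\omega\|^2$. By Markov's inequality, this bound is at most $12$ with probability at least $0.9$.

### PART II: Removing the Coarse Iterations

Condition on the sampled devices $n_k$ being distinct, which has probability at least $0.9$. Up to the known coefficient, the response to a point $w_k$ is

$$\mu w_k+\zeta\nabla h(w_k/\zeta)+\lambda^{\theta_k}(\omega_{n_k}-\bar\omega).$$

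The vectors $\omega_{n_k}-\bar\omega$ have joint covariance $(I-\mathbf 1\mathbf 1^\top/N)\otimes I/M$. In law, they are therefore independent $\mathcal N(0,I/(2M))$ vectors plus an independent Gaussian remainder.

Call iteration $k$ *coarse* if $\lambda^{\theta_k}\ge\epsilon^{1/8}$. Consider a modified run in which the term $\zeta\nabla h$ is deleted from every coarse response. Condition on $P$ with $\|P\|\le3\sigma$, the server's seed, the samples, and the remainder. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

$$K\cdot\frac{25\zeta^2M}{\epsilon^{1/4}}=O(K^2\epsilon^{1/4})=o(1).$$

By Pinsker's inequality, their total variation distance is also $o(1)$.

### PART III: Counting the Remaining Iterations

Every iteration that is not coarse has $\theta_k\log(1/\lambda)>J/4$. With budget $R$, the number of such iterations is at most

$$m=\min\big\{K,\ \lfloor4R\log(1/\lambda)/J\rfloor\big\}.$$

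The modified run can be simulated from $m+1$ exact gradients of $\bar F$ and independent randomness. Apply Lemma 2 to this simulation, with one device, $\varphi=0$, and output $\hat w/\zeta$. For $t=s+1$, the sum in (14) is empty. Hence, with probability at least $0.9$, we have $\|P\|\le3\sigma$ and

$$\|\nabla\bar F(\hat w/\zeta)\|\ge\tfrac\sigma2(\sigma/7)^{m+2}.$$

By Part II, for small $\epsilon$ these bounds and $\Delta\le12$ hold in the true run with probability at least $1/2$. By (22), error at most $\epsilon$ requires

$$\epsilon\ge c_\kappa\,\epsilon^{1/2}(\sigma/7)^{2m}$$

for a constant $c_\kappa>0$. Thus $m\ge(J-O(1))/(2\log(7/\sigma))$. Since $R\log(1/\lambda)\ge mJ/4$, the theorem follows for sufficiently small $\epsilon$. ∎
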